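# An ETH-tight time–ratio trade-off for total flow time in the Graphical Traveling Salesman Problem with release dates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), one vehicle delivers $n$ items that become available at a depot over time. On paths, completion time and distance can be minimized in about quadratic time. We study the total flow time, which measures how long the customers wait for their items.

Consider a graph made of $m$ streets, that is, unbranched paths. We show that, for fixed $\delta\in(0,1]$, ratio $n^{\delta}$ is attainable in time $n^{O(m/\delta)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant for every $m\ge2$ and every sufficiently small $\delta$, already on subdivided stars. In particular, paths admit no polynomial-time $n^{o(1)}$-approximation under ETH, although they admit a quasi-polynomial approximation scheme. We deduce an approximability trichotomy for graph classes closed under subdivision, contraction and deletion of edges.

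## 1 Introduction

The Traveling Salesman Problem asks for a shortest tour through a set of cities. In its graphical version, the salesman moves in a given network and may repeat vertices and edges, so algorithms can exploit the shape of the network.

In same-day delivery, the goods reach the depot while distribution is under way. The salesman makes several routes and must decide each time whether to leave or to wait for more goods. This problem was introduced by Archetti, Feillet and Speranza [2]. Clementino and de Freitas [1] formulated it on arbitrary graphs as the GTSP-rd and asked where the boundary of tractability lies among graph classes.

Earlier works [1, 2, 3] give fast exact algorithms on paths for the completion time and the distance. Both objectives measure the cost to the carrier. We address the same boundary for the cost to the customers: the sum of the times between release and delivery. We call this problem GTSP-rd (flow).

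Our results are the following.

- **Algorithms (Theorem 6).** On graphs with $m$ streets, any ratio $\rho\in[4,n]$ is attainable in time $n^{O(m\log n/\log\rho)}$. For fixed $m$, there is a quasi-polynomial approximation scheme.
- **Matching lower bounds (Theorem 13, the main result).** Under ETH, ratio $n^\delta$ requires time $n^{\Omega(m/\delta)}$ on subdivided stars with $m\ge 2$ legs, for all sufficiently small $\delta$. On paths, polylogarithmic ratios cannot be attained in time $n^{o(\log n/\log\log n)}$.
- **Classification (Theorem 14).** Every class closed under subdivision, contraction and deletion of edges falls into one of three cases. It has a fully polynomial approximation scheme (FPTAS), or it behaves like paths, or it is NP-hard to approximate within $n^{1/2-\varepsilon}$.

For the completion time, moving the depot from an extremity of a path to its interior changes the bound of [1] from $O(n)$ to $O(n^2)$. For the flow time, it turns a problem with an FPTAS into one with no polynomial-time $n^{o(1)}$-approximation under ETH.

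Section 2 defines the problem, and Section 3 reviews paths and subdivided stars. Section 4 treats a depot on an extremity. Section 5 proves both bounds in the general case, and Section 6 derives the classification. Section 7 concludes.

## 2 The Graphical Traveling Salesman Problem with release dates

The input is a connected graph with a *depot* $0$ and *customers* $1,\dots,n$. Edges have positive integer travel times, and customer $j$ has an integer release date $r_j\ge0$.

A *route* is a closed walk from the depot, together with a set of items. It may leave only when these items have been released and the previous route has returned. A *solution* is a sequence of routes that carries each item once. Item $j$ is delivered when its route first reaches $j$. Its *flow time* $F_j$ is the delivery time minus $r_j$. **GTSP-rd (flow)** minimizes $\sum_jF_j$, and OPT denotes the minimum.

A *junction* is the depot or a vertex whose degree is not two. Cutting the graph at its junctions divides the edges into paths, which we call *streets*. The two ends of a street may coincide. We write $m$ for the number of streets. Upper bounds on running times omit a factor polynomial in the input length.

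We use ETH through one consequence [12]: for some $\varepsilon_0>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\varepsilon_0\nu})$.

## 3 GTSP-rd on paths and subdivided stars

A *subdivided star* consists of paths, called *legs*, joined at the depot. A path has one leg if the depot is an extremity, and two otherwise.

On such a graph we view a customer at distance $\tau_j$ as a *job* of *length* $p_j=2\tau_j$. A *trip* goes out along one leg and straight back. A trip of length $\ell$ leaving at time $s$ *covers* the jobs of its leg with $p_j\le\ell$ and $r_j\le s$.

**Proposition 1.** *On a subdivided star, any solution can be replaced, without delaying a delivery, by a sequence of trips in which each job is served by the first trip that covers it.*

*Proof.* Cut the routes at their visits to the depot. Replace each piece by a trip to the farthest customer it serves. Then assign each job to its first covering trip. ∎

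Subdivided stars therefore correspond to an unbounded batch machine with incompatible job families. Table 1 lists exact results for the two earlier objectives.

| Graph | time | distance |
|---|---|---|
| Path, depot on an extremity [1] | $O(n)$ | $O(n\log\log n)$ |
| Path, any depot [1] | $O(n^2)$ | $O(n^2\log\log n)$ |
| Subdivided star, $m$ legs [4] | $O(n(n/m+1)^m)$ | – |

*Table 1. Previous results.*

Reyes, Erera and Savelsbergh [3] handle a common bound on all flow times on one leg in polynomial time. Guo, Li, Luo and Zhang [5] obtain a constant ratio for the *maximum* flow time on all trees, even online. For sum objectives on a batch machine with one family, there are pseudo-polynomial algorithms [6, 8] and an FPTAS for weighted completion time [7]. At the other extreme, Kellerer, Tautenhahn and Woeginger [9] prove that non-preemptive total flow time on one machine has no polynomial-time $n^{1/2-\varepsilon}$-approximation unless P = NP.

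We borrow several ideas. Blocking a machine with many tiny jobs comes from [9], and the grid encoding of Clique comes from Marx [10]. Geometric rounding is standard for flow time [14], as is dynamic programming over the visited part of a line [13]. A similar trade-off between time and ratio is known for dense constraint satisfaction problems [11].

## 4 Special case: depot on an extremity

This case follows from rounding and dynamic programming, in the spirit of [6, 7, 8]. Here and in Section 5.1 we assume that we know a number $U$ with $\mathrm{OPT}\le U<2\,\mathrm{OPT}$. It suffices to try polynomially many powers of two and keep the best solution.

**Theorem 2.** *GTSP-rd (flow) has an FPTAS on paths with the depot on an extremity.*

*Proof.* Let $\eta=\varepsilon U/(2n^2)$, and round all $r_j$ and $p_j$ up to multiples of $\eta$. Perform the trips of an optimal solution with the rounded data, each as early as possible. The $i$-th trip is delayed by at most $i\eta$, so the cost grows by at most $n^2\eta\le\varepsilon\,\mathrm{OPT}$. Every departure is a multiple of $\eta$ in some interval $[r_j,r_j+U+n\eta]$. These multiples form a set $\mathcal T$ of polynomial size.

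It remains to minimize the sum of the jobs' dispatch times in the rounded instance, with departures in $\mathcal T$. Let
$$J(s,e,p)=\{j: s<r_j\le e,\ p_j\le p\}.$$
Let $\Phi(s,s',e,p)$ be the minimum sum for these jobs when trips of length at most $p$ may be made within $[s',e]$, and all remaining jobs are dispatched at $e$.

Either there is no trip, or a longest trip has some length $\ell$ and leaves at some time $t$. Hence $\Phi(s,s',e,p)$ is the minimum of $e\,|J(s,e,p)|$ and the values
$$e\,|J(s,e,p)\setminus J(s,e,\ell)|+\Phi(s,s',t,\ell)+\Phi(t,t+\ell,e,\ell),$$
where $\ell\le p$ is a job length and $t\in\mathcal T\cap[s',e-\ell]$.

The set $\mathcal T\cap[s',e)$ shrinks in both calls, and there are polynomially many subproblems. The answer is $\Phi(-1,0,\infty,\max_jp_j)$, with $\infty\cdot0=0$. ∎

## 5 General case

### 5.1 Solution in $n^{O(m\log n/\log\rho)}$ for ratio $\rho$

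**Lemma 3.** *Given a departure time and deadlines for some vertices, one can find in time $n^{O(m)}$ a route that visits them by their deadlines and returns as early as possible, or decide that none exists.*

*Proof.* The set $X$ of visited vertices is connected and contains the depot. It meets each street in a prefix and a suffix, so there are $n^{O(m)}$ such sets. Compute earliest arrival times at the pairs ($X$, current vertex) by Dijkstra's algorithm, rejecting late first visits. ∎

Fix $\varepsilon\in(0,1]$ and integers $q,s\ge2$. Put $\eta=\varepsilon U/(8n)$ and $L=\lceil\log_q(U/\eta)\rceil$. Define
$$\mathcal D(t)=\bigcup_{i=0}^{L}\{\text{multiples of }\eta q^i\text{ in }[t,\,t+s\eta q^i)\}.$$
Then $|\mathcal D(t)|\le s(L+1)$. Moreover,
$$d\in\mathcal D(t)\text{ and }t\le t'\le d\quad\Longrightarrow\quad d\in\mathcal D(t').\tag{1}$$
The *charge* for promising date $d$ to customer $j$ is $\eta\lceil(d-r_j)/\eta\rceil$.

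**Lemma 4.** *An optimal solution meets dates $d_j\in\mathcal D(r_j)$ whose total charge is at most $\big(1+\frac q{s-1}+\frac\varepsilon2\big)\mathrm{OPT}$.*

*Proof.* Take the least $i$ with $F_j\le(s-1)\eta q^i$, and round the delivery time of $j$ up to a multiple $d_j$ of $\eta q^i$. Then $d_j\in\mathcal D(r_j)$. Either $i=0$ or $\eta q^i<qF_j/(s-1)$. The charge is thus at most $(1+\frac q{s-1})F_j+2\eta$. Finally, $2n\eta\le\varepsilon\,\mathrm{OPT}/2$. ∎

A *lane* is a street with a direction. Suppose that a route first reaches $j$ along lane $Q$. By then it has visited the whole prefix of $Q$ ending at $j$, because the interior of that prefix can be entered only through its ends. So, for each date and lane, we need to remember only the farthest waiting customer.

Assume $r_1\le\dots\le r_n$. A *state* $(i,T,z)$ records that customers $1,\dots,i$ have received dates of total charge $z\le(q+2)U$. The table $T$ holds a possibly empty prefix $T(d,Q)$ for each $d\in\mathcal D(r_i)$ and each lane $Q$. For each state we compute the earliest time $t$ at which the salesman can be at the depot. We start with $i=z=t=0$ and an empty table. There are two transitions.

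- **Label.** This is allowed if every nonempty entry has a date at least $r_{i+1}$. By (1), these dates lie in $\mathcal D(r_{i+1})$. Choose $d\in\mathcal D(r_{i+1})$ and a lane $Q$ through customer $i+1$. Extend $T(d,Q)$, if necessary, to contain this customer. Add the charge and increase $i$.
- **Dispatch.** Choose one or more nonempty entries. Use Lemma 3 to find a route that leaves at $\max\{t,r_i\}$ and visits each chosen prefix by its date. The route carries the items assigned to these entries, which become empty.

The transitions are acyclic, and a smaller $t$ is never worse. We output a reachable state with $i=n$, an empty table and minimum $z$.

**Lemma 5.** *The resulting solution costs at most the total charge in Lemma 4.*

*Proof.* Each item leaves after its release and arrives by its date, so the cost is at most $z$. It remains to reach a final state using the dates of Lemma 4.

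Process the optimal routes in order. Before each route, label all new customers released by its departure. Give $j$ the date $d_j$ and the lane along which its optimal route first reaches it. Then dispatch the entries whose last customer is served by the current route, if there are any.

The last customer of a nonempty entry is always served by an optimal route that has not yet been processed. Its date is therefore no earlier than the next optimal departure, so every Label is allowed. The current optimal route visits all chosen prefixes in time. By induction, every Dispatch is feasible and returns no later than that route. The final table is empty. ∎

**Theorem 6.** *On graphs with $m$ streets, GTSP-rd (flow) can be approximated*

1. *within any $\rho\in[4,n]$ in time $n^{O(m\log n/\log\rho)}$, and hence within $n^\delta$ in time $n^{O(m/\delta)}$ for fixed $\delta\in(0,1]$;*
2. *within $1+\varepsilon$ in time $n^{O(m\varepsilon^{-1}\log(n/\varepsilon))}$, for $\varepsilon\in(0,1]$.*

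*Proof.* There are $n^{O(ms(L+1))}$ tables, and this also bounds the work per state. The charge $z$ takes $O(qn/\varepsilon)$ values. For part 1, take $s=2$, $\varepsilon=1$ and $q=\lfloor\rho\rfloor-2$. For part 2, take $q=2$ and $s=1+\lceil4/\varepsilon\rceil$. ∎

### 5.2 A stack program for Clique

The waiting jobs of a leg behave like a stack, because a trip that serves a long job also serves the shorter ones. We use these stacks to run a program that searches for a $k$-clique.

The objective can enforce a deadline if the deadline is followed by a pause much longer than the job's intended wait. Such pauses grow geometrically. To keep the instance small, we need only $O(k/m)$ successive growth steps, and a growth factor that depends only on $k$ and the desired gap.

Fix a graph on $\{1,\dots,N\}$ with at least one edge, and put $Y=N^3$. Our machine has one stack per leg. The entries, called *registers*, hold integers in $[0,Y]$. A *program* is a fixed sequence of the following instructions, where $A\ne B$ are legs.

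- **Zero**$(A)$ pushes $0$ on $A$.
- **Guess**$(A,B,M)$, with $M\le Y$, chooses $i\in\{0,\dots,M\}$. It pushes $i$ on $B$ and then $M-i$ on $A$.
- **Add**$(A,B,C;g_1,\dots,g_c)$, with $C\le Y$ and $c\ge0$, pops $x$ from $A$ and $y$ from $B$. It fails if $x+y>C$. Otherwise it pushes $g_1(x+y),\dots,g_c(x+y)$ on $A$. Each $g_i:\{0,\dots,C\}\to\{0,\dots,Y\}$ must be non-decreasing.
- **Trim**$(A,B)$ reads both top registers and pops only that of $B$. It is used only when their values sum to $N$.

A run is *successful* if it never fails. Trim computes nothing. Its purpose is to reduce the representation of a long-lived register to a single job.

Zero$(A)$ followed by Add$(A,B,Y;g_1,\dots,g_c)$ pops $y$ from $B$ and pushes $g_1(y),\dots,g_c(y)$ on $A$. With the identity function, this *transfers* a value.

**Lemma 7.** *Let $(f_1(i),\dots,f_c(i))$, for $0\le i\le M<N^2$, be tuples with $c\le16$ entries in $\{0,\dots,N\}$. Let $A_1,\dots,A_c$ be legs, possibly repeated, all different from some leg $B$. There is a program of $O(1)$ instructions whose successful runs have exactly the following possible effects: choose $i$, and push $f_q(i)$ on $A_q$ for $q=1,\dots,c$. It reads no earlier register, and it trims each output.*

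*Proof.* Pick a leg $A\ne B$. Read the new registers of $A$ from bottom to top, followed by those of $B$ from top to bottom, as a word. Transfers move the dividing point. At any position we can therefore:

- insert a guessed pair, in either order;
- replace a letter by non-decreasing functions of it;
- apply Add to two adjacent letters.

Let $f:\{0,\dots,M\}\to\{0,\dots,N\}$ be arbitrary. Given a guessed pair $(x,y)=(M-i,i)$, replace it by
$$x,\quad Nx,\quad f(y)+Ny,\quad y.$$
These functions are non-decreasing on $\{0,\dots,M\}$, and we extend them by constants beyond $M$. The middle letters sum to $NM+f(i)\le Y$. Applying Add to them with $g(\sigma)=\max\{0,\sigma-NM\}$ gives the triple $(M-i,f(i),i)$.

Let $\varphi_1,\dots,\varphi_{2c}$ be $f_1,N-f_1,\dots,f_c,N-f_c$. Guess $(i_0,M-i_0)$. Between these two letters, insert the triples $(M-i_q,\varphi_q(i_q),i_q)$ for $q=1,\dots,2c$. Use Add with $C=M$ to delete the adjacent pairs
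$$(i_0,M-i_1),\ (i_1,M-i_2),\ \dots,\ (i_{2c},M-i_0).$$
This succeeds exactly when $i_0\le i_1\le\dots\le i_{2c}\le i_0$. The remaining word is then $\varphi_1(i),\dots,\varphi_{2c}(i)$ for a common $i$.

Transfer the whole word to $B$. For $q=1,\dots,c$, transfer $f_q(i)$ to $A_q$ and apply Trim$(A_q,B)$. ∎

We call this program an **Emit**. Its outputs are *global* registers, and its other registers are *local*. A **Check** is an Add on two global registers with $C=N$ and no output.

A *round* is a sequence of Emits and Checks with the following property: once a global register has been popped, no older register of the same leg is read in the rest of the round.

Put $h=\max\{1,\lfloor m/14\rfloor\}$ and $k=hu$, where $u\ge1$ is an integer.

**Lemma 8.** *For $m\ge2$, there is a sequence of rounds on at most $m$ legs, with $O(k^2)$ Emits and Checks, that ends with empty stacks and has a successful run exactly when the graph has a $k$-clique.*

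*Proof.* Use variables $v_1,\dots,v_k$ and $w_1,\dots,w_k$ ranging over the vertices. Require $v_s=w_s$, and require $v_s$ and $w_t$ to be adjacent for $s\ne t$. These constraints are satisfiable exactly when there is a $k$-clique.

Divide each list of variables into $u$ groups of size $h$. Form a $u\times u$ grid whose rows are the $v$-groups and whose columns are the $w$-groups.

Reserve left legs $L_1,\dots,L_h$ and right legs $R_1,\dots,R_h$. A *letter* is now a vector of $h$ global registers, one on each left leg or one on each right leg. As before, the letters form a word with a cursor between the two sides. Write $\bar x$ for the vector with coordinates $N-x_t$. We use three kinds of rounds.

*Cancel.* Check $L_t$ against $R_t$ for every $t$. This deletes the two letters next to the cursor and requires their sum to be at most $N$ in each coordinate.

*Move.* For every $t$, emit a pair $(x,N-x)$ on $R_t$, with $0\le x\le N$ arbitrary, and check $L_t$ against $R_t$. This moves a letter across the cursor. Its coordinates may stay the same or increase, but cannot decrease. The opposite move is symmetric.

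*Cell.* For one grid cell, choose vectors $v,w$ satisfying its $h^2$ constraints, and push
$$w,\ \bar w,\ v,\ \bar v,\ w,\ \bar w,\ v,\ \bar v$$
on the left legs. These four pairs represent the top, right, bottom and left sides of the cell.

To implement Cell, use one Emit per constraint, which chooses an allowed pair of values. The Emit for the $t$-th coordinates of $v$ and $w$ pushes the eight required numbers on $L_t$. If $h=1$, nothing more is needed.

If $h>1$, give each of the $2h$ variables three pairs of auxiliary legs, for $14h\le m$ legs in total. A *copy* of a value $x$ consists of $x$ and $N-x$ on the two legs of an empty pair. Two Checks compare two copies, force their values to be equal, and remove both. For each of its variables, an Emit pushes one copy for the previous occurrence and one for the next, when these exist. The first is compared at once with the copy left by the previous occurrence. Each Emit has at most 16 outputs. An auxiliary leg never holds two global registers, so this sequence is a round.

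For a rectangle $Z$ of cells, we now define a program $\Pi(Z)$ that reads only its own registers. It leaves on the left legs the *boundary word* of $Z$, with two letters per unit side, clockwise from the top left corner. For one cell, $\Pi(Z)$ is the Cell round.

Otherwise, halve the longer side of $Z$ as evenly as possible. Let $Z_1$ be the left or upper part, and $Z_2$ the other part. Run $\Pi(Z_1)$. Its word is $\alpha\sigma\alpha'$, where $\sigma$ describes the side shared with $Z_2$. The word of $Z_2$ consists of a part $\sigma'$, which traverses this side in the opposite direction, and a remainder $\omega$.

- If $Z_1$ is on the left, move the cursor before $\sigma$ and run $\Pi(Z_2)$. This gives $\alpha\,\omega\,\sigma'\sigma\,\alpha'$.
- If $Z_1$ is above, move the cursor after $\sigma$ and run $\Pi(Z_2)$. This gives $\alpha\,\sigma\sigma'\,\omega\,\alpha'$.

Move the cursor between $\sigma$ and $\sigma'$, cancel them, and move it to the right end. The result $\alpha\omega\alpha'$ is the boundary word of $Z$. Apart from its two recursive calls, $\Pi(Z)$ uses $O(\operatorname{per}Z)$ rounds, where $\operatorname{per}Z$ is the perimeter.

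Run this program on the whole grid. Then remove each of the $8u$ remaining letters by a round that emits zeros on the right legs and checks them. There are $u^2$ Cell rounds and $O(u^2)$ other rounds, which gives the stated size.

On a shared unit side, the letters originally written as $x,\bar x,x',\bar x'$ are canceled from the inside out. Moves never decrease a coordinate, so success implies $x'\le x$ and $x\le x'$. Thus all cells of a row agree on $v$, and all cells of a column agree on $w$. This gives a clique. Conversely, a clique gives a successful run in which moves preserve all values. ∎

### 5.3 From programs to trips

We translate the program of Lemma 8 into jobs and time intervals, called *windows*. Each job has a *due window*. A schedule is *proper* if every trip lies in a window and every job is served in or before its due window. Trips that serve no job are discarded.

Instructions receive their windows in program order, starting at time $0$. The gaps between instructions are fixed in Section 5.4 and do not matter here.

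Let $R$ be the number of registers created. Put $\Delta=(Y+2)^2$ and $P=4(R+1)\Delta$. The $t$-th register created has *base* $P-t\Delta$. For each $x\in\{0,\dots,Y\}$, a register with base $\beta$ has at most one job of length $\beta+x$ on its leg, called its *job $x$*.

The jobs of a local register are due in the window that pops it. Those of a global register are due in the last window of the round that pops it. All other jobs are due in the last window of their instruction.

**Zero** has no window. Its register has only job $0$, released at the start of the next window.

**Add and Trim** have one window each. Let $\beta$ and $\gamma$ be the bases of the top registers of $A$ and $B$. For Trim, put $C=N-1$. The window is $[a,\,a+\beta+\gamma+C]$, and it has two *guard* jobs:

- one on $A$, of length $\beta-1$, released at $a$;
- one on $B$, of length $\gamma-1$, released at $a+C+3$.

For each output function $g$ of an Add and each $z$ in its image, the new register has job $z$, released at
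$$a+C+1-\min\{\sigma:g(\sigma)=z\}.\tag{2}$$

**Guess** has windows numbered $1,\dots,M+1$. Let $\gamma$ be the base of its register on $B$. For $0\le e\le q\le M+1$, put
$$\ell(q,e)=\gamma+\frac{(M+1)(M+2)}2-\frac{q(q+1)}2+e.$$
Note that $\ell(q,q)=\ell(q-1,0)$ for $q\ge1$. The windows are consecutive and have length $\ell(0,0)$. Let $b_q$ be the end of window $q$. The jobs are as follows.

- On $B$, one job of length $\ell(0,0)$ is released at the start of window 1.
- On $B$, for $0\le e<q\le M+1$, job $(q,e)$ has length $\ell(q,e)$ and release date $b_q-\ell(q-1,e)+1$. Job $(M+1,e)$ is job $e$ of the new register.
- On $A$, for $0\le x\le M$, job $x$ of the new register is released at the start of window $M+1-x$.

All job lengths lie strictly between $3P/4$ and $P$.

**Lemma 9.** *Every proper schedule has the following properties.*

1. *A Guess window holds at most one trip. An Add or Trim window holds exactly two, first on $A$ and then on $B$.*
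2. *After the instruction that creates a register, its jobs can be served only in windows that read it.*

*Proof.* A Guess window is shorter than $P$, and the other windows are shorter than $2P$. They hold at most one and two trips, respectively. The guards force a trip on each of $A$ and $B$. If the trip on $B$ came first, the second trip would end no earlier than $a+C+3+(\gamma-1)+(\beta-1)$, which is too late.

The guards also bound the two trip lengths by $\beta+C+1$ and $\gamma+C+1$. Hence neither trip reaches a register older than the one it reads. Likewise, a Guess window is too short for every register created before that Guess.

While a register is on its stack, no older register of that leg is read. The same holds between its pop and its due window, by the definition of a round. This proves part 2. ∎

**Lemma 10.** *If there is a proper schedule, the program has a successful run.*

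*Proof.* We construct the run while maintaining this invariant: each register on a stack, with value $x$, has an unserved job $x'\ge x$. Zero establishes it for its register. By Lemma 9, only the registers read or created by an instruction need attention.

*Add.* The unserved jobs of both inputs must be served in this window. The trips therefore have lengths at least $\beta+x$ and $\gamma+y$. Hence $x+y\le C$, and the trip on $A$ leaves by $a+C-x-y$. By (2), it misses job $g(x+y)$ of each output register.

*Trim.* The trip on $B$ has length at least $\gamma+y$. The trip on $A$ thus has length at most $\beta+N-1-y=\beta+x-1$, and the unserved job on $A$ survives.

*Guess.* Let $e_q$ be the last window among $1,\dots,q$ with no trip on $B$, or $0$ if there is none. We claim that, after window $q$, some job of this instruction on $B$ of length at least $\ell(q,e_q)$ is unserved.

The claim holds for $q=0$. For the induction step, the previous unserved job has length at least
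$$\ell(q-1,e_{q-1})\ge\ell(q,q)\ge\ell(q,e_q).$$
If it survives window $q$, we are done. Otherwise $e_q=e_{q-1}$, and the trip that serves it leaves by $b_q-\ell(q-1,e_q)$. That trip misses job $(q,e_q)$, which proves the claim.

After the last window, the only jobs of this instruction that may remain on $B$ are the jobs $(M+1,e)$ with $e\le M$. Hence $i=e_{M+1}$ is at most $M$, and we let the run guess $i$. The claim gives the invariant on $B$. Windows $i+1,\dots,M+1$ are all occupied by trips on $B$, so job $M-i$ on $A$ is also unserved. ∎

**Lemma 11.** *A successful run gives a proper schedule in which each global register has exactly one unserved job after its Trim.*

*Proof.* We maintain that the only released jobs left unserved belong to registers on the stacks, and that the longest such job of a register with value $x$ is job $x$.

*Add.* Make consecutive trips of lengths $\beta+x$ on $A$ and $\gamma+y$ on $B$, starting at $a+C-x-y$. They serve both inputs and both guards. By (2) and the monotonicity of $g$, the first trip serves every output job $z>g(x+y)$ and misses job $g(x+y)$.

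*Trim.* Make consecutive trips of lengths $\beta+x-1$ and $\gamma+y$, starting at $a$. They serve both guards and the input on $B$. Of the input on $A$, only job $x$ remains.

*Guess of $i$.* If $i\ge1$, use window $i$ for a trip on $A$ that serves the released jobs of the new register. In all cases, its jobs $0,\dots,M-i$ remain at the end.

Put $e_q=0$ for $q<i$ and $e_q=i$ for $q\ge i$. In each window $q\ne i$, make a trip on $B$ of length $\ell(q-1,e_{q-1})$ that ends at $b_q$. By induction, the longest waiting job of this instruction on $B$ after window $q$ has length $\ell(q,e_q)$. Indeed, for $q=i$ this is the identity $\ell(i,i)=\ell(i-1,0)$. For $q\ne i$, the trip serves all earlier jobs of the instruction on $B$, and it serves $(q,e)$ exactly when $e>e_q$. The last window has such a trip, so only jobs $0,\dots,i$ of the new register remain. ∎

### 5.4 Lower bound $n^{\Omega(m/\delta)}$ for ratio $n^\delta$

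**Lemma 12.** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $u\ge1$ and $\rho\ge2$ be integers, and let $k=u\max\{1,\lfloor m/14\rfloor\}$. From a graph with $N$ vertices and at least one edge, one can construct an instance on a subdivided star with at most $m$ legs, and a number $H^*$, such that:*

- *$N\le n\le N^{c_0}(k\rho)^{c_0u}$, and the construction time and all numbers are polynomial in $n$;*
- *if the graph has a $k$-clique, then $\mathrm{OPT}<H^*/\rho$;*
- *otherwise, $\mathrm{OPT}\ge H^*$.*

*Proof.* Let $J$ be the number of jobs in Section 5.3 and $\Gamma$ the number of global registers. Then $J,P\le(kN)^{O(1)}$ and $\Gamma=O(k^2)$. Put
$$\Lambda=8\rho J,\qquad K=8\rho\Gamma.$$

*Gaps.* After each instruction that has windows, leave a gap of $\Lambda$ times the time elapsed since its Emit or Check began. After each round, add a *pause* of $K$ times the time elapsed since the start of the earliest Emit that has an output popped in this round. There is no pause if the round pops no global register. Let $H$ be the end of the final pause.

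An Emit has $O(1)$ instructions. So a round without its pause lasts at most some $T_0=(kN\rho)^{O(1)}$.

The program $\Pi(Z)$ reads only its own registers. If a prefix of it lasts $t$, then appending a round and its pause gives a duration of at most
$$(K+1)(t+T_0)\le4K\max\{t,T_0\}.$$
Let $D(Z)$ be the larger of $T_0$ and the duration of $\Pi(Z)$. Then $D(Z)\le4KT_0$ for a cell, and otherwise
$$D(Z)\le(4K)^{O(\operatorname{per}Z)}\max\{D(Z_1),D(Z_2)\}.$$
The perimeters along a branch of the recursion sum to $O(u)$. Including the last $8u$ rounds, we get
$$H\le T_0(4K)^{O(u)}\le N^{O(1)}(k\rho)^{O(u)}.$$

*Customers.* Let $G_j$ be the time from the end of the due window of job $j$ to the next window, or to $H$ if there is none. Represent $j$ by $\lceil H/G_j\rceil\le2H/G_j$ identical customers. At each integer time in $[0,H]$ that is not interior to a window, release $H$ *blockers* of length zero on the first leg. For now we allow edges of length zero and half-integer distances. We have $N\le H\le n\le(J+H+1)H$, which gives the size bound.

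*If there is a clique,* use the schedule of Lemma 11. All blockers are served immediately. Consider the other jobs.

- The job that survives the Trim of a global register has flow time at most $G_j/K$, by the choice of pauses.
- Any other job of a global register is delivered by the end of its Trim. Its flow time is at most $1/\Lambda$ times the gap after that Trim, and this gap is at most $G_j$.
- Every remaining job is released and due within one Emit or Check, so its flow time is at most $G_j/\Lambda$.

The total cost is therefore at most
$$2H\Big(\frac{\Gamma}{K}+\frac{J}{\Lambda}\Big)=\frac H{2\rho}.$$

*If some solution costs less than $H$,* convert it to trips and make each trip leave as early as possible. Departure and return times are then integers. Assign each customer to its first covering trip, so that identical customers travel together.

No blocker waits, since that would cost at least $H$. Thus no trip contains the release date of a blocker in its interior. Each trip serving a job of Section 5.3 must therefore lie in a window or start at time $H$ or later. A job served after its due window would wait at least $G_j$, and its customers would cost at least $H$. So the schedule is proper, and Lemmas 10 and 8 give a clique.

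*Positive integer lengths.* Add $1/(2n^3)$ to every edge. This cannot decrease the optimum. Each of at most $n$ trips grows by at most $1/n^2$, so the optimum grows by at most $1$. Since $H\ge\Lambda>2\rho$, we have $H/(2\rho)+1<H/\rho$. Multiply all data by $2n^3$ and put $H^*=2n^3H$. ∎

**Theorem 13.** *The following hold for GTSP-rd (flow), even when all numbers are polynomially bounded.*

1. *Under ETH, there are constants $c,\delta_0>0$ such that, for every $m\ge2$ and every $\delta\in(0,\delta_0]$, there is no $n^\delta$-approximation in time $O(n^{cm/\delta})$ on subdivided stars with at most $m$ legs. In particular, paths have no polynomial-time $n^{o(1)}$-approximation.*
2. *Under ETH, for every fixed $a>0$, paths have no $(\log n)^a$-approximation in time $n^{o(\log n/\log\log n)}$.*
3. *Unless FPT = W[1], no algorithm that takes $\delta$ as input gives an $n^\delta$-approximation on paths in time $f(\delta)\,n^{O(1)}$, for computable $f$.*

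*Proof.* We recall the standard reduction from 3-coloring to Clique [15]. Divide the $\nu$ vertices into $k$ nearly equal groups. Create a vertex for each coloring of a group, and join colorings of different groups when their union is proper. For $k\ge2$, the new graph has a $k$-clique exactly when the original is 3-colorable. It has $N\le k3^{\lceil\nu/k\rceil}$ vertices. Under ETH, there are therefore $\theta>0$ and $k_0$ such that, for each fixed $k\ge k_0$, $k$-Clique has no $O(N^{\theta k})$ algorithm.

*Part 1.* Apply Lemma 12 with $u=\lfloor1/(3c_0\delta)\rfloor$ and $\rho=\lceil N^{1/u}\rceil$. For $N\ge(2k)^u$ we have $n\le N^{3c_0}$, and hence $n^\delta\le\rho$. The approximation algorithm thus decides $k$-Clique.

For small $\delta_0$, we have $k\ge\frac m{28}\cdot\frac1{6c_0\delta}$. The total running time is then
$$N^{O(1)}+O\big(N^{504\,c_0^2\,c\,k}\big),$$
where the first exponent is an absolute constant. For small enough $c$ and $\delta_0$, this is $O(N^{\theta k})$ and $k\ge k_0$, a contradiction. The last assertion follows by taking $m=2$ and letting $\delta$ tend to zero.

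*Part 2.* Start from 3-coloring and take $m=2$, $k=u=\lceil\sqrt{\nu/\log\nu}\,\rceil$ and $\rho=\lceil\nu^a\rceil$. Lemma 12 gives $\log n=O(\sqrt{\nu\log\nu})$, so $(\log n)^a\le\rho$ for large $\nu$. The algorithm would decide 3-colorability in time $2^{o(\nu)}$.

*Part 3.* Given an instance of $k$-Clique, take $m=2$, $u=k$, $\rho=\lceil N^{1/k}\rceil$ and $\delta=1/(3c_0k)$. If $N\ge(2k)^k$, the algorithm decides the instance as in part 1. Otherwise use exhaustive search. This puts Clique in FPT. ∎

Parts 1 and 2 match the exponents of Theorem 6 up to constant factors.

## 6 Graph classes

Call a class of connected graphs with a depot *closed* if it is closed under subdividing an edge, contracting an edge, and deleting an edge whose removal keeps the graph connected. A vertex merged with the depot becomes the depot. Closure under subdivision means that customers may be placed anywhere along the streets.

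**Theorem 14.** *For GTSP-rd (flow) on a closed class, exactly one of the following cases applies.*

1. *Every member is a path with the depot on an extremity. Then there is an FPTAS.*
2. *Some member is not such a path, and some star centered at the depot is missing from the class. Then there is a quasi-polynomial approximation scheme, and ratio $n^\delta$ is attainable in time $n^{O(1/\delta)}$. Under ETH, the order of this exponent is optimal as $\delta\to0$, and there is no polynomial-time $n^{o(1)}$-approximation.*
3. *The class contains every star centered at the depot. Then, for every $\varepsilon>0$, there is no polynomial-time $n^{1/2-\varepsilon}$-approximation unless P = NP.*

*Proof.* Case 1 is Theorem 2.

In case 3, represent a single-machine job of processing time $p_j$ by a leaf at distance $p_j/2$, and double all data. Its flow time in our problem is between one half and all of its flow time on the machine. The result of [9] stated in Section 3 therefore applies.

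In case 2, suppose that the star with $s$ leaves is missing. A spanning tree with more than $s$ leaves could be contracted to this star. So every spanning tree of a member has at most $s$ leaves. This bounds both the maximum degree and the number of vertices of degree one by $s$.

Now take a set of vertices of degree at least three that are pairwise at least three edges apart. Their incident edges extend to a spanning tree, so the set has at most $s$ elements. Since degrees are bounded, the total number of vertices of degree at least three is bounded as well. Thus the number of streets is bounded in terms of $s$, and Theorem 6 applies.

For the lower bound, take a member that is not a path with the depot on an extremity. While its depot has degree one, contract the incident edge. We reach a graph whose depot has degree at least two. Keep a spanning tree containing two edges at the depot, and contract all its other edges. Subdividing these two edges gives every path with an interior depot, so Theorem 13 applies. ∎

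## 7 Concluding remarks

Under ETH, approximating GTSP-rd (flow) within $n^\delta$ on graphs with at most $m\ge2$ streets takes time $n^{\Theta(m/\delta)}$ in the worst case, for all sufficiently small $\delta$. Among closed classes, and under the same hypothesis, only paths with the depot on an extremity admit a polynomial-time constant ratio.

One gap remains for constant ratios on paths. Theorem 6 gives time $n^{O(\log n)}$, while Theorem 13 excludes only $n^{o(\log n/\log\log n)}$. It would also be interesting to determine the exponent for each individual network shape, since our lower bound in terms of $m$ is proved on subdivided stars.
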